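# The Number of Layers Needed for White-Box Model-Inversion Attacks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A white-box model-inversion (MI) attack on a layered model can be viewed as a game in which $k$ players, alternately holding two $n$-bit inputs, pass along an $\ell$-bit message. Wu, Fredrikson, Jha and Naughton proved that $2^{n+1}$ players with one-bit messages can leak any Boolean goal function, provided that the game may stop early. They asked whether early stopping is necessary, whether $\Omega(2^n)$ players are necessary, and how many players inner product needs. We answer all three questions. Without early stopping, the hardest goal function needs $2^{n+1}-\Theta(n)$ players, and inner product needs exactly $\lfloor 2^{n+2}/3\rfloor$. We then treat all message lengths and all success probabilities. Every goal function can be leaked with error $\varepsilon$ once $(k-2)\ell2^\ell$ passes a threshold of order $(1-H(\varepsilon))2^n$, where $H$ is binary entropy. Below the threshold almost none can, even with early stopping and randomness. The constant in the threshold tends to $1$ as $\ell$ grows, uniformly in $n$, $\varepsilon$ and $k\ge3$.**

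## I. Introduction

In a model-inversion attack, an adversary combines a released model with part of an input in order to learn something sensitive about the rest. Experiments show that values computed inside the model can make such attacks much stronger [2]. One might hope that a model is safe if its layers exchange only a few bits.

Wu, Fredrikson, Jha and Naughton [1] showed that this hope is unfounded. Their main white-box result (Theorems 4 and 5 of [1]) concerns an arbitrary goal function $\tau:\{0,1\}^n\times\{0,1\}^n\to\{0,1\}$. It gives a game with $2^{n+1}$ players and one-bit messages that computes $\tau$ everywhere. The game must be allowed to stop early, which corresponds to an adversary who inspects an inner layer. The theorem comes with no lower bound, and it does not address longer messages or attacks that sometimes err.

This paper removes the inspection and determines how many layers are needed. Our contributions are the following.

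- **One bit, without inspection.** Every goal function can be computed by $2^{n+1}-2\lfloor n-\log n\rfloor$ players without early stopping, and almost all need at least $2^{n+1}-12n-1$. An explicit function needs $(1-o(1))2^{n+1}$. This answers Question 4 of [1] with the optimal leading constant.
- **Inner product.** The optimal number of players is exactly $\lfloor2^{n+2}/3\rfloor$ for every $n$. This answers the question in Example 5 of [1].
- **One bit, with inspection.** The worst case lies between $2^{n-2}+1$ and $2^n+1$ players. This answers Question 3 of [1] and essentially halves the upper bound given there.
- **All message lengths and errors.** The worst-case number of players for error $\varepsilon$ is, up to rounding,
$$2+\Theta\!\left(\frac{(1-H(\varepsilon))\,2^n}{\ell\,2^\ell}\right),$$
and the hidden constant is $1+O(\log\ell/\ell)$ for large $\ell$. Our protocols are deterministic, never stop early, and exist for every input distribution. The lower bound allows both randomness and early stopping.

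The lower bounds in the last two items are standard counting arguments, and the work lies in matching them. For one-bit messages without inspection, that count does not give the right constant, and we use an exact description of protocols instead. The closest earlier work outside [1] is on width-two branching programs [3], [4], [5] and on communication with limited memory [6], [7], [8]. We also use ideas from the approximation of Boolean functions [10] and from adjacency labeling [12], [13].

Section II recalls the model and Section III supplies a coding lemma. Section IV treats one-bit messages and Section V the general case. Section VI explains what we take from earlier work. Proofs are in the appendix.

## II. Alternating MI Attacks as Games

**The Model.** We use the game formulation of [1, Definitions 13 and 14], which is equivalent to alternating MI attacks by [1, Lemma 6]. The first $k-1$ players are the layers of the model, and the last is the adversary.

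**Definition 1** (Protocol [1])**.** *An $(n,k,\ell)$-protocol has players $P_1,\dots,P_k$. The odd players hold $x\in\{0,1\}^n$ and the even players hold $y\in\{0,1\}^n$. For $t<k$, player $P_t$ sends $P_{t+1}$ an $\ell$-bit message, which is an arbitrary function of its own input and of the message it received, if any. Player $P_k$ computes a one-bit output in the same way. In a protocol* with early stopping*, any player may instead end the game and announce the output.*

Protocols are deterministic and do not stop early unless we say otherwise. The *gain* of a protocol for $\tau$ under a distribution $\mu$ is the probability that it outputs $\tau(x,y)$ when $(x,y)\sim\mu$. A protocol *computes* $\tau$ if it is correct on every pair.

**Definition 2.** *$D(\tau)$ is the least $k$ such that an $(n,k,1)$-protocol computes $\tau$. $D^*(\tau)$ is the same quantity with early stopping allowed.*

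**Limitations.** As in [1], the layers are arbitrary functions and may be chosen to suit $\tau$. Our results therefore describe what an architecture is capable of leaking. They do not say that a particular training algorithm produces such a model.

## III. Preliminaries

**Notation.** We write $N=2^n$ and $w=2^\ell$, and logarithms are to base $2$. We view $\tau$ as an $N\times N$ matrix with rows $x$ and columns $y$. A *line* is a row or a column.

**Entropy.** Let $I(\varepsilon)=1-H(\varepsilon)$. For $0\le\varepsilon<1/2$ and $\gamma=1-2\varepsilon$, we use the standard estimates
$$\frac{\gamma^2}{2\ln2}\le I(\varepsilon)\le\gamma^2, \tag{1}$$
$$2^{-B}\sum_{j\le\varepsilon B}\binom Bj\le2^{-BI(\varepsilon)},\qquad 2^{-B}\binom Bj\ge\frac{2^{-BI(j/B)}}{\sqrt{2B}}\quad(0\le j\le B). \tag{2}$$
For (2), see [14, Chapter 10].

**Summaries.** Our players will compress many values of $\tau$ into one message. The receiver will not always know which other values were compressed together with the one it wants, so we need the following form of lossy coding.

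**Definition 3** (Summary)**.** *A $(U,B,b,\varepsilon)$-summary is a random pair $(E,G)$. The encoder $E$ assigns a $b$-bit string to every function $f:S\to\{0,1\}$ with $S\subseteq U$ and $|S|\le B$. The decoder is a table $G:\{0,1\}^b\times U\to\{0,1\}$. For every fixed $f$ and every $z\in S$ we require*
$$\Pr[G(E(f),z)\ne f(z)]\le\varepsilon .$$

The next lemma is a version of Shannon's random coding argument [9], with a loss that is uniform in $\varepsilon$.

**Lemma 1.** *There is an absolute constant $b_0$ such that the following hold for all $0\le\varepsilon<1/2$.*

1. *There is a $([B],B,1,\varepsilon)$-summary with $B\ge1/(9I(\varepsilon))$.*
2. *For $b\ge b_0$, there is a $(U,B,b,\varepsilon)$-summary with $B=\lfloor(b-4\log b)/I(\varepsilon)\rfloor$ and $|U|=4^bB$.*

## IV. Attacks with One Bit of Communication

### A. Removing Early Inspection

The protocol of [1] stops early because a player cannot tell a finished value from a control signal. We avoid control signals by letting all unwanted contributions cancel.

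**Construction 1** (Telescoping)**.** *Let $j(x)\in[R]$ be an index, let $c_1(y),\dots,c_R(y)$ be bits, and put $c_{R+1}(y)=0$. For $r=1,\dots,R$:*

- *$P_{2r-1}$ sends $0$ if $r=1$ or $r=j(x)$. Otherwise it forwards the bit it received.*
- *$P_{2r}$ adds $c_r(y)\oplus c_{r+1}(y)$ to the bit it received.*

The last bit is $\bigoplus_{r\ge j(x)}(c_r(y)\oplus c_{r+1}(y))=c_{j(x)}(y)$. Taking $c_r$ to be the $r$-th row of $\tau$ gives $D(\tau)\le2N$.

### B. The Optimal Number of Players

Two rows $x,x'$ are *aligned* on a set $Y$ of columns if $\tau(x,y)\oplus\tau(x',y)$ is the same for all $y\in Y$. This is an equivalence relation. Alignment of columns is defined symmetrically. Adding a function of the form $f(x)\oplus g(y)$ to $\tau$ does not affect alignment.

**Definition 4** (Peeling)**.** *A peeling of length $k$ starts from the whole matrix and performs steps numbered $k,k-1,\dots,1$. An odd step deletes a possibly empty set of rows that are pairwise aligned on the remaining columns. An even step does the same with rows and columns exchanged. Step $k$ may delete only constant lines, and step $1$ must delete all remaining rows.*

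**Lemma 2.** *An $(n,k,1)$-protocol computing $\tau$ exists if and only if $\tau$ has a peeling of length $k$.*

A protocol is thus short only if many lines can be deleted together. This gives a criterion for lower bounds.

**Lemma 3.** *Let $1\le c\le N$ and $s\ge1$ be integers. Suppose that on every set of $c$ columns the rows form more than $N-s$ alignment classes, and that the same holds with rows and columns exchanged. Then $D(\tau)\ge2(N-c-s)+3$.*

**Theorem 1.** *Let $n\ge2$.*

1. *Every $\tau$ satisfies $D(\tau)\le2^{n+1}-2\lfloor n-\log n\rfloor$.*
2. *All but a $2^{-3n}$ fraction of the functions $\tau$ satisfy $D(\tau)\ge2^{n+1}-12n-1$.*
3. *Let $p$ be a prime with $2N<p<4N$, and read $x,y$ as integers in $[0,N)$. If $\tau(x,y)$ indicates whether $x+y+1$ is a square modulo $p$, then $D(\tau)\ge2^{n+1}-O(n2^{n/2})$.*

### C. Inner Product

Let $\mathrm{IP}_n(x,y)=\bigoplus_i x_iy_i$. For this function the shortest peeling can be found exactly.

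**Theorem 2.** *For every $n\ge1$, $D(\mathrm{IP}_n)=\lfloor2^{n+2}/3\rfloor$.*

In particular, the case $n=2$ discussed in [1] needs exactly five players. With two-bit messages $n+1$ players suffice, since a message can hold a partial sum and the next input bit. One extra bit therefore reduces the depth from exponential to linear.

### D. What Early Inspection Saves

**Theorem 3.** *For every $n\ge1$, $\;2^{n-2}+1\le\max_\tau D^*(\tau)\le2^n+1$.*

So with one-bit messages, inspection reduces the worst-case number of players by a factor between $2-o(1)$ and $8$.

## V. Attacks with Arbitrary Message Length and Gain

### A. The Threshold

For a fixed value of its input, each of the $k-2$ inner players is a table with $2^\ell$ entries of $\ell$ bits. Our main theorem says that almost all of these bits can be put to use.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $n,\ell\ge1$, $k\ge3$ and $0\le\varepsilon<1/2$, and put*
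$$Q=\frac{(1-H(\varepsilon))\,2^n}{(k-2)\,2^\ell}.$$

1. *If $Q\le\max\{\ell/36,\ \ell-C\log(\ell+1)\}$, then for every $\tau$ and every distribution $\mu$, some $(n,k,\ell)$-protocol has gain at least $1-\varepsilon$.*
2. *If $Q\ge\ell+4$, then for all but a $2^{-N}$ fraction of the functions $\tau$, every $(n,k,\ell)$-protocol has gain below $1-\varepsilon$ under the uniform distribution. This holds even with early stopping and with private or shared randomness.*

Taking $\varepsilon=0$ and $\mu$ uniform in part 1 gives protocols that are correct everywhere. For fixed depth and message length, the theorem determines the gain up to a constant factor in its excess over $1/2$.

**Corollary 1.** *Let $k\ge3$ and $\sigma=\sqrt{(k-2)\ell2^\ell/2^n}$. Let $g$ be the largest gain that $(n,k,\ell)$-protocols can achieve for every $\tau$ under the uniform distribution. With or without early stopping,*
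$$\min\{1/2,\ \sigma/12\}\le g-1/2\le2\sigma .$$

### B. Using Every Inner Player

The bound $\ell/36$ follows by storing summaries of $\tau$ in the even players. To reach the constant $1$, both sides must store parts of the matrix, and almost all messages must be available as table addresses.

For the rest of this section $\ell$ is sufficiently large, and
$$m=k-2,\qquad b=\ell-3\lceil\log\ell\rceil,\qquad B_0=\left\lfloor\frac{b-4\log b}{I(\varepsilon)}\right\rfloor,\qquad a_0=\lfloor(1-2/\ell)w\rfloor .$$
Let $(E,G)$ be the $(U,B_0,b,\varepsilon)$-summary of Lemma 1. Messages of different types are always encoded by different strings.

**Construction 2** (Scheduled Lookup)**.** *Each row and each column is given a* label *and a* name*, with the name in $U$. For each $t\in\{4,\dots,k-1\}$ and each label $\lambda$ of the input of $P_t$, fix at most $a_0$ disjoint* cells*. A cell is a set of at most $B_0$ values of the other input, with distinct names. We identify these values with their names when applying $E$ and $G$.*

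*Player $P_t$* serves *a pair $(x,y)$ if the input it does not hold lies in a cell for $(t,\lambda)$, where $\lambda$ is the label of the input it holds. No pair may be served twice. Suppose that $P_3$ knows both labels and that $P_t$ serves the pair.*

- *Players $P_3,\dots,P_{t-2}$ send* wait*, together with both labels.*
- *$P_{t-1}$ sees from its input and the labels that the next player serves the pair. It sends* ask*, together with the number of the cell.*
- *$P_t$ sends* reply*, together with $E$ applied to the values of $\tau$ on that cell, at its own input.*
- *$P_{t+1}$ evaluates $G$ on the reply and its own name. The resulting bit is passed on as a* done *message and is the output.*

This construction leaves the tables of $P_2$ and $P_3$ unused. The loss is negligible for deep models, but not for shallow ones.

### C. Shallow Models

To use both of these tables, the message of $P_2$ must act as a reply to $P_1$ and as an address for $P_3$ at the same time. We achieve this by grouping together columns that produce the same reply.

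**Lemma 4.** *Let $m\ge2$, $B\ge1$ and $a\ge1$ be integers, with $m-1$ dividing $a$. Let $V_0,\dots,V_{m-1}$ be disjoint sets of size $aB/(m-1)$, colored with $2^b$ colors. Then each $V_v$ can be partitioned into monochromatic, possibly empty, pieces $W_{v,p}$, for $p\in[a+2^b+m]$, such that*
$$\sum_{v\ne u}|W_{v,p}|\le B+2\qquad\text{for all }u\in\{0,\dots,m-1\}\text{ and all }p.$$

**Construction 3** (Shallow Protocol)**.** *Let $2\le m\le\ell$ and $B=B_0-2$. Let $a$ be the largest multiple of $m-1$ not exceeding $a_0$, and assume $N\le maB$. Pad $\tau$ with dummy lines, and write*
$$x=(\alpha,u,i)\in[a]\times\mathbb Z_m\times[B],\qquad y=(v,s,j)\in\mathbb Z_m\times\mathbb Z_{m-1}\times[aB/(m-1)].$$
*The label of $x$ is $(\alpha\bmod(m-1),u)$ and the label of $y$ is $(v,s)$. Distinct rows get distinct names, as do distinct columns. Pairs with $u=v$ are assigned to $P_2$. Every other pair is assigned to $P_t$ with $t=3+((\alpha+s)\bmod(m-1))$.*

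*Let $(E',G')$ be an independent copy of $(E,G)$. Let $c(\alpha,y)$ be $E'$ applied to the values of column $y=(v,s,j)$ on the $B$ rows $(\alpha,v,\cdot)$. For each $\alpha$, apply Lemma 4 to the sets $V_v=\{(v,-\alpha\bmod(m-1),\cdot)\}$, colored by $c(\alpha,\cdot)$. Call the pieces $W^\alpha_{v,p}$.*

*Player $P_1$ sends $\alpha$. There are then two cases.*

1. *If $\alpha+s\not\equiv0\pmod{m-1}$, then $P_2$ sends its label and $c(\alpha,y)$. If $u=v$, then $P_3$ sends the bit $G'(c(\alpha,y),x)$ as* done*. Otherwise the players run Construction 2.*
2. *If $\alpha+s\equiv0\pmod{m-1}$, then $P_2$ sends only the number $p$ of the piece that contains $y$. Player $P_3$ sends three items:*
   - *its value $u$;*
   - *the bit $\beta=G'(c,x)$, where $c$ is the color of $W^\alpha_{u,p}$ (arbitrary if this piece is empty);*
   - *the string $e$ obtained by applying $E$ to the values of row $x$ on $\bigcup_{v'\ne u}W^\alpha_{v',p}$.*

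   *Player $P_4$ takes $\beta$ if $v=u$, and $G(e,y)$ otherwise. This bit is passed on as* done *and is the output.*

The appendix checks that the cells and messages fit. The exact constants for short messages remain open.

**Question 1.** *For fixed $\ell\ge2$, what is the leading constant in the worst-case number of players as $n\to\infty$? What is it for $\ell=1$ with early stopping?*

## VI. Connections with Other Notions

**Width-Two Branching Programs.** A one-bit protocol is a width-two branching program whose layers make arbitrary queries to $x$ or to $y$. The idea of reading such a program backwards to its last constant map comes from the work on width-two programs by Borodin, Dolev, Fich and Paul [3] and by Bshouty, Tamon and Wilson [4]. Programs that read several bits at a time are studied in [5]. Lemma 2 is a two-party form of this idea. To our knowledge, the bounds in Theorems 1 and 2 are new.

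**Communication with Limited Memory.** Space-bounded communication [6], rectangle overlays [7] and memoryless communication [8] also study players who forget the transcript. The main cost in those models is the size of the memory or of the message. The players of [8] have no clock, so simulating one of our protocols there means adding a layer counter to the message. Such a simulation merges $k$ and $\ell$ into one parameter, whereas Theorem 4 determines the trade-off between them.

**Approximation of Boolean Functions.** Pippenger [10] showed that allowing a fraction $\varepsilon$ of errors scales the complexity of arbitrary Boolean functions by $1-H(\varepsilon)$. Andreev, Clementi and Rolim [11] treated circuits with small advantage. Theorem 4 is an analogue of these results for layered protocols, and we follow the same plan of combining lossy coding with counting.

**Adjacency Labeling.** Storing half of a matrix with its rows and half with its columns goes back to Moon [12]. Alstrup, Kaplan, Thorup and Zwick [13] sort columns by their contents so that an index also carries data, and Construction 3 uses a related idea. In a labeling scheme the decoder sees both labels in full. Here the data must be located and retrieved through a chain of $\ell$-bit messages.

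## Appendix

### Proof of Lemma 1

For a fixed table $G_0$ and a function $f:S\to\{0,1\}$, let $d(f)$ be the least Hamming distance between $f$ and a *codeword* $G_0(c,\cdot)|_S$. We first show that it suffices to find $G_0$ with $\mathbb E\,d(f)\le\varepsilon B$, where $S$ is a uniform $B$-subset of $U$ and $f$ is uniform.

Choose a uniform permutation $\pi$ of $U$ and a uniform $r:U\to\{0,1\}$. Put $G(c,z)=G_0(c,\pi(z))\oplus r(z)$. To encode $f$, extend it in a fixed way to a domain $S$ of size $B$, define $f'(\pi(z))=f(z)\oplus r(z)$, and output the index of the first codeword nearest to $f'$. The pair $(\pi(S),f')$ is uniform. Conditioned on it, $\pi(z)$ is uniform in $\pi(S)$. So the error probability at each $z$ is $\mathbb E\,d(f')/B\le\varepsilon$.

*Part 1.* Take $G_0(c,z)=c$ and $B=\max\{1,\lfloor1/(3\gamma^2)\rfloor\}$. By (1), $B\ge1/(6\gamma^2)\ge1/(9I(\varepsilon))$. If $B=1$ there is no error. Otherwise let $Z$ be a sum of $B$ independent uniform signs. Hölder's inequality gives
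$$\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge\sqrt{B/3}\ge\gamma B.$$
Hence $\mathbb E\,d(f)=(B-\mathbb E|Z|)/2\le\varepsilon B$.

*Part 2.* Put $L=b-4\log b$, so that $L-1\le BI(\varepsilon)\le L$. All implied constants below are absolute, and $b$ is large.

Suppose first that $\varepsilon\le1/4$. Then $B=\Theta(b)$. For $j=\lfloor\varepsilon B\rfloor$, concavity of $H$ gives
$$BI(j/B)\le L+BH(1/B)\le L+\log(eB).$$
By (2), a uniform codeword is within distance $\varepsilon B$ of a given $f$ with probability $\Omega(b^{5/2}2^{-b})$. So $2^b$ independent uniform codewords all miss with probability $\exp(-\Omega(b^{5/2}))$. There are at most $(2|U|)^B=\exp(O(b^2))$ pairs $(S,f)$. Some table therefore has $d(f)\le\varepsilon B$ for all of them.

Now suppose that $\varepsilon>1/4$, so $\gamma<1/2$. By (1), $b/2\le\gamma^2B\le2b$. Put $\Delta=\gamma B/b$. Then $\Delta>1$ and $\Delta/\sqrt B\ge1/\sqrt{2b}$.

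The interval $[\varepsilon B-2\Delta,\ \varepsilon B-\Delta]$ contains at least $\Delta/2$ integers $j$. For $z\in[\varepsilon-2\gamma/b,\ \varepsilon]$ we have $z\ge1/8$ and $1-2z\le2\gamma$, so $|I'(z)|=\log((1-z)/z)=O(\gamma)$. Each such $j$ therefore satisfies
$$BI(j/B)\le L+O(\gamma\Delta)=L+O(1).$$
By (2), a uniform codeword is within distance $\varepsilon B-\Delta$ of a given $f$ with probability $\Omega(b^{-1/2}2^{-L})=\Omega(b^{7/2}2^{-b})$.

Take $2^{b-1}$ independent uniform codewords together with their complements. The probability $q$ that $d(f)>\varepsilon B-\Delta$ is at most $1/b$. Because of the complements, we always have $d(f)\le B/2=\varepsilon B+b\Delta/2$. Thus
$$\mathbb E\,d(f)\le\varepsilon B-(1-q)\Delta+qb\Delta/2\le\varepsilon B.$$
Average over $(S,f)$ and fix a table that achieves this bound. □

### Proof of Lemma 2

($\Rightarrow$) For a fixed value of its input, a player either sends a constant or adds a constant to the bit it received. In the first case we say that it *resets* on that input. Player $P_1$ always resets.

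Let $X_t$ be the set of rows on which no odd player after $P_t$ resets, and define $Y_t$ likewise for columns and even players. Let $S_t(x,y)$ be the bit produced by $P_t$. On $X_t\times Y_t$ all later players only add constants, so
$$\tau(x,y)=S_t(x,y)\oplus f_t(x)\oplus g_t(y)$$
for some $f_t,g_t$, with $f_k=g_k=0$.

Let step $t$ delete those remaining lines on which $P_t$ resets. These lines are constant in $S_t$. They are therefore pairwise aligned in the restriction of $\tau$ to $X_t\times Y_t$, and they are constant in $\tau$ when $t=k$. Step $1$ deletes all remaining rows.

($\Leftarrow$) Let $X_t\times Y_t$ be the submatrix just before step $t$. For $t=k,\dots,1$ we define a matrix $T_t$ on $X_t\times Y_t$, of the form $\tau\oplus f_t(x)\oplus g_t(y)$, in which the lines deleted at step $t$ are constant. We start with $T_k=\tau$.

Suppose that $t\ge2$ is odd; the even case is symmetric. If step $t-1$ deletes a column $y_0$, put $e(x)=T_t(x,y_0)$. If it deletes nothing, put $e=0$. Let $T_{t-1}=T_t\oplus e(x)$ on $X_{t-1}\times Y_{t-1}$. The columns deleted at step $t-1$ are aligned with $y_0$ on $X_{t-1}$, so they are constant in $T_{t-1}$.

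On a row deleted at step $t$, player $P_t$ produces the constant value of that row in $T_t$. On a row in $X_{t-1}$, it adds $e(x)$ to the bit it received. On other rows its behavior is arbitrary. Finally, all rows of $T_1$ are constant, and $P_1$ produces these constants.

By induction on increasing $t$, player $P_t$ produces $T_t$ on $X_t\times Y_t$. The case $t=k$ is the claim. □

### Proof of Lemma 3

Consider a peeling, and stop it at the first step after which fewer than $c$ rows or fewer than $c$ columns remain. Suppose it is the rows; the other case is symmetric. Fix $c$ of the columns that still remain.

Let $q$ be the number of row steps so far. Each of them deleted a subset of one alignment class on the fixed columns. At most $c-1$ rows remain, so there are at most $q+c-1$ classes. Hence $q\ge N-s-c+2$. Row and column steps alternate, so the peeling has length at least $2q-1$. Now apply Lemma 2. □

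### Proof of Theorem 1

*Part 1.* Let $h=\lfloor n-\log n\rfloor+1\le n$, and fix any $h$ columns. The rows form at most $2^{h-1}$ alignment classes on them, so some class has at least $N/2^{h-1}\ge n\ge h$ rows. Fix $h$ of these rows.

Put $k=2(N-h)+2$. Step $k$ deletes nothing. The next $2(N-h)$ steps delete the other rows and columns one at a time. Step $1$ deletes the $h$ fixed rows. By Lemma 2, $D(\tau)\le k$, which is the stated bound.

For the other two parts, observe that if the rows form at most $N-s$ alignment classes on a set of columns, then there is a forest on the rows with $s$ edges, each joining two aligned rows. We may assume $c\le N$ below, since otherwise the bound $2(N-c-s)+3$ is trivial.

*Part 2.* Take $c=s=3n+1$ and a uniformly random $\tau$. Fix $c$ columns and a forest with $s$ edges. On these columns, the $s$ differences of rows along the edges are independent uniform vectors. All are constant with probability $2^{-s(c-1)}$. A union bound over both sides, the sets of $c$ lines and the forests shows that the hypothesis of Lemma 3 fails with probability at most
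$$2\,N^c\,(N^2/2)^s\,2^{-s(c-1)}=2^{1-s}=2^{-3n}.$$
When it holds, $D(\tau)\ge2N-12n-1$.

*Part 3.* Let $\chi$ be the quadratic character of $\mathbb F_p$, with $\chi(0)=0$. We use Weil's bound [15, Theorem 5.41]: if a monic polynomial $F$ is not a square and has $d$ distinct roots in its splitting field, then $|\sum_{y\in\mathbb F_p}\chi(F(y))|\le(d-1)\sqrt p$.

Take $s=n$ and a forest with $s$ edges whose endpoints are aligned on a set $Y$ of columns. For an edge $e=\{x,x'\}$ put $F_e(y)=(y+x+1)(y+x'+1)$. Since $0<x+y+1<p$ for all inputs, there are signs $\eta_e$ with $\chi(F_e(y))=\eta_e$ on $Y$. Therefore
$$|Y|\le2^{-s}\sum_{y\in\mathbb F_p}\prod_e\bigl(1+\eta_e\chi(F_e(y))\bigr).$$
Every nonempty set of edges of the forest has a leaf, so the product of its polynomials has a simple root and is not a square. Expanding and applying Weil's bound gives
$$|Y|\le p2^{-s}+2s\sqrt p<4+4n\sqrt N .$$
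The matrix is symmetric, so Lemma 3 applies with $c=\lceil4+4n\sqrt N\rceil$. □

### Proof of Theorem 2

Put $K_n=\lfloor4N/3\rfloor=\sum_{j\ge0}\lfloor N/4^j\rfloor$. Then $K_0=1$, $K_1=2$ and $K_n=N+K_{n-2}$. By Lemma 2 we may work with peelings.

*Upper bound.* For $n=0$, one step deletes the only row. For $n=1$, delete the zero column and then both rows.

For $n\ge2$, use the first $N$ steps to delete, one at a time, the $N/2$ rows with $x_1=0$ and the $N/2$ columns with $y_2=0$. Begin with the zero line on the appropriate side. On the remaining submatrix,
$$\mathrm{IP}_n(x,y)=y_1\oplus x_2\oplus\mathrm{IP}_{n-2}(x_3\dots x_n,\ y_3\dots y_n).$$
Up to terms that do not affect alignment, this is $\mathrm{IP}_{n-2}$ with every line doubled. Finish with a peeling of $\mathrm{IP}_{n-2}$ of length $K_{n-2}$, deleting the two copies of each line together.

*Lower bound.* Suppose that the rows of a nonempty set $X$ are pairwise aligned on a nonempty set $Y$. The differences of elements of $X$ and the differences of elements of $Y$ then span orthogonal subspaces of $\mathbb F_2^n$. The second subspace has dimension at least $\lceil\log|Y|\rceil$, so
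$$|X|\le\varphi(|Y|),\qquad\text{where }\varphi(v)=N/2^{\lceil\log v\rceil}.$$
The same holds with rows and columns exchanged.

Record the state of a peeling as $(u,v)$, where $u$ counts the lines on the side that moves next and $v$ counts those on the other side. Compare it with the numerical process
$$(u,v)\mapsto(v,\ u-\varphi(v)),\qquad\text{started at }(N,N).$$
Since $\varphi$ is nonincreasing, induction shows that the state of every peeling is coordinatewise at least the state of this process, as long as the latter is positive. It suffices to show that the process is positive through $K_n-1$ steps.

During the first $N-1$ steps we have $\varphi(v)=1$, and the process reaches $(N/2+1,N/2)$.

Next, suppose that the state is $(q+1,q)$, where $q\le N/2$ is a power of two with $q^2\ge2N$. Put $g=N/q$, which divides $q/2$. Whenever $v$ is a multiple of $g$ with $q/2<v\le q$, two steps give
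$$(v+1,v)\mapsto(v,\ v+1-g)\mapsto(v+1-g,\ v-g).$$
So the process reaches $(q/2+1,q/2)$ after $q/g=q^2/N$ steps.

Apply this for $q=N/2,N/4,\dots$ while $q^2\ge2N$. Let $\Sigma$ be the sum of those numbers $N,N/4,N/16,\dots$ that are at least $2$. After $\Sigma-1$ steps in total, the state is $(q+1,q)$, and there are two cases.

- If $n$ is odd, then $q=\sqrt{N/2}\ge1$ and $\Sigma=K_n$, as required.
- If $n$ is even, then $q=\sqrt N$ and $\Sigma=K_n-1$. One more step gives $(q,1)$, which is still positive. □

### A Count of Protocols

The next two proofs use the following count. In a deterministic protocol with early stopping and $k\ge2$, there are $(w+2)^N$ choices for $P_1$, there are $(w+2)^{wN}$ for each inner player, and there are $2^{wN}$ for $P_k$. The number of protocols is therefore at most $2^{NM}$, where
$$M=\log(w+2)+(k-2)\,w\log(w+2)+w. \tag{3}$$

### Proof of Theorem 3

A protocol can be lengthened by forwarding its output, so if $k=\max_\tau D^*(\tau)$, then $k$ players compute all $2^{N^2}$ functions. Clearly $k\ge2$. For $w=2$, equation (3) gives $M=4(k-1)$. Hence $4(k-1)\ge N$.

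For the upper bound, split the rows into pairs $\{x_r,x_r'\}$ for $r\in[N/2]$. Player $P_{2r-1}$ sends $1$ if $x$ is in pair $r$, and $0$ otherwise. Player $P_{2r}$ replies with $0$ if it received $0$. If it received $1$, it stops with output $\tau(x_r,y)$ when $\tau(x_r,y)=\tau(x_r',y)$, and otherwise it sends $\tau(x_r,y)$.

If $x$ is in pair $r$ and the game has not stopped, then $P_{2r+1}$ knows that the two values differ. It stops with the received bit if $x=x_r$, and with its complement if $x=x_r'$. This uses $N+1$ players. □

### Proof of Lemma 4

Let $\theta=B/(m-1)$, and give piece $(v,p)$ the capacity
$$d_{v,p}=\lfloor(p+v+1)\theta\rfloor-\lfloor(p+v)\theta\rfloor\le\lceil\theta\rceil .$$
For fixed $p$ and $u$, the sums over $v<u$ and over $v>u$ both telescope. Hence $\sum_{v\ne u}d_{v,p}\le(m-1)\theta+2=B+2$.

For fixed $v$, sort $V_v$ by color and fill the pieces in order, closing a partly filled piece whenever the color changes. At most $2^b$ pieces are closed early, and each wastes at most $\lceil\theta\rceil-1<\theta$ places. The total capacity exceeds $(a+2^b+m)\theta-1$, which is at least $a\theta+2^b\theta$ because $m\theta\ge1$. So all $a\theta$ elements fit. □

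### Proof of Theorem 4

*Part 2.* Put $m=k-2$. Since $\log(w+2)\le w$ and $w\log(w+2)\le\ell w+3$, equation (3) gives $M\le m(\ell w+3)+2w$. If $Q\ge\ell+4$, then
$$I(\varepsilon)N-M\ge m(4w-3)-2w\ge1 .$$
By (2), a fixed protocol has gain at least $1-\varepsilon$ for at most a $2^{-I(\varepsilon)N^2}$ fraction of the functions $\tau$. A union bound over protocols gives the fraction $2^{-N}$. The gain of a randomized protocol is an average of gains of deterministic ones, so the bound covers randomized protocols too.

*Part 1.* We build protocols from random summaries in such a way that each fixed pair $(x,y)$ is answered wrongly with probability at most $\varepsilon$. Averaging over $\mu$ and fixing the summaries then gives a deterministic protocol with gain at least $1-\varepsilon$.

**The range $Q\le\ell/36$.** Take the summary of Lemma 1(1), and split the rows into $J=\lceil N/B\rceil$ blocks of size at most $B$. Let $j(x)$ be the block of $x$, and let $c_j(y)$ be the one-bit summary of column $y$ on block $j$. It suffices to deliver $c_{j(x)}(y)$ to an odd player, who decodes it.

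Let $R=\lfloor(k-1)/2\rfloor\ge m/2$. Then
$$N/B\le9I(\varepsilon)N=9Qmw\le Rw\ell/2 .$$
The right side is an integer, so $J\le Rw\ell/2$. If $\ell=1$, then $J\le R$, and Construction 1 delivers the bit to $P_{2R+1}$.

If $\ell\ge2$, then $w-2\ge w/2$. Arrange the blocks into $R$ rounds, each with at most $w-2$ batches of at most $\ell$ blocks. Reserve two messages to carry an output bit, and use the others as batch numbers.

Suppose that $j(x)$ lies in round $r$. Earlier players pass a reserved message. Player $P_{2r-1}$ sends the batch number, and $P_{2r}$ replies with the bits $c_j(y)$ of that batch. Player $P_{2r+1}$ knows from $x$ that this message is a reply. It decodes the bit it needs, and the result is passed on as a reserved message.

**The range $Q\le\ell-C\log(\ell+1)$.** Since $Q>0$, choosing $C$ large lets us assume that $\ell$ is large. We use the parameters of Section V-B and distinguish three cases.

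*Case $m=1$.* Suppose that $N\le a_0B_0$. Split the rows into at most $a_0$ cells of size at most $B_0$, and name each row by its position in its cell. Player $P_1$ sends the cell number, $P_2$ replies with a summary, and $P_3$ decodes it.

*Case $m>\ell$.* Suppose that $N\le(m-3)a_0B_0$. Label each input by its first bit. Player $P_1$ sends its label and $P_2$ sends both. Split each half of $\{0,1\}^n$ into $\lceil N/(2B_0)\rceil$ cells, and name each input by its position in its cell.

Pairs with equal labels are served by even players, and pairs with different labels by odd players. Among $P_4,\dots,P_{k-1}$ there are at least $(m-3)/2$ players of each parity. So for each label, the relevant cells can be distributed with at most $a_0$ per player. Now run Construction 2.

*Case $2\le m\le\ell$.* Suppose that $N\le m(a_0-\ell)(B_0-2)$, and use Construction 3. There are enough names, because $maB\le\ell wB_0\le4^bB_0$.

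Fix $t\ge4$ and the input of $P_t$. The set of values of the other input assigned to $P_t$ depends only on the label of its input. We count this set.

- If $P_t$ holds $x$, the set consists of the columns with $v\ne u$ and one value of $s$. There are $(m-1)\cdot aB/(m-1)=aB$ of them.
- If $P_t$ holds $y$, the set consists of the rows with $u\ne v$ and $\alpha$ in one residue class. There are $(m-1)\cdot\frac a{m-1}\cdot B=aB$ of them.

In either case the set splits into $a$ cells of size $B$, as Construction 2 requires. These pairs are answered wrongly with probability at most $\varepsilon$.

For a pair with $u=v$, the output is $G'(c(\alpha,y),x)$ in both cases of the construction. In the second case this is because $y\in W^\alpha_{u,p}$, so that piece has color $c(\alpha,y)$. The error probability is again at most $\varepsilon$.

For a pair assigned to $P_3$, condition on $(E',G')$, which fixes the pieces. The set summarized by $P_3$ contains $y$ and has at most $B+2=B_0$ elements, by Lemma 4. Since $(E,G)$ is independent of $(E',G')$, the error probability is at most $\varepsilon$.

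*Message lengths.* In Construction 3, player $P_1$ has $a$ possible messages, and $P_2$ has at most $(a+2^b+m)+m(m-1)2^b$. Each later player has at most $2+m^4+a_0+2m2^b$. These terms count the *done*, *wait* and *ask* messages, and then the replies or the triples sent by $P_3$. In the other two cases each player has at most $a_0+2^b+6$ messages. For large $\ell$, all these numbers are at most
$$a_0+\ell^22^b+\ell^4+2\le(1-2/\ell)w+w/\ell+\ell^4+2\le w.$$
So every message fits in $\ell$ bits.

*Conclusion.* We have $B_0\ge\ell/2$. Hence, for an absolute constant $C'$, the assumption on $N$ in each case follows from $N\le(1-C'/\ell)\,mwB_0$. This is equivalent to $Q\le(1-C'/\ell)B_0I(\varepsilon)$. Finally,
$$B_0I(\varepsilon)\ge b-4\log b-1=\ell-O(\log\ell),$$
so the hypothesis on $Q$ suffices when $C$ is large enough. □

### Proof of Corollary 1

Note that $Q=\ell I(\varepsilon)/\sigma^2$. For the lower bound, take $\gamma=\min\{1,\sigma/6\}$ and $\varepsilon=(1-\gamma)/2$. By (1), $Q\le\ell/36$, so Theorem 4(1) gives $g\ge1/2+\gamma/2$.

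For the upper bound, take $\varepsilon=1-g$. Theorem 4(2) forces $Q<\ell+4\le5\ell$, so $I(\varepsilon)<5\sigma^2$. By (1), $(2g-1)^2\le10\sigma^2\ln2$, and hence $g-1/2\le2\sigma$. □
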